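# Rank thresholds for spurious local optima on the fixed-rank core covariance manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when local optimization succeeds on Sung's manifold of rank-$r$ core covariance matrices of $p_1\times p_2$ data. Let $p_1\le p_2$, $p=p_1p_2$ and $r_\star=p(p_1^2+p_2^2)/(p_1+p_2)^2$. If $r\ge r_\star+4p_1$, every second-order critical point of every linear objective is globally optimal. If $p_1\ge 11$ and $\lceil p_2/p_1\rceil+3\le r\le r_\star-12p_2$, some linear objective has a local minimizer that is not global. Thus $r_\star$ is the worst-case threshold up to a factor $1+O(1/p_1)$, at every aspect ratio. The upper bound comes from a dimension inequality for the faces of the set of cores. For the partial-isotropy core likelihood, we show that non-global local maxima occur for an open set of sample covariance matrices whenever $p_1\ge 11$ and $\lceil p_2/p_1\rceil+3\le r\le p-2$, and never occur when $r=p-1$.

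**Keywords:** Burer–Monteiro factorization; core covariance matrix; fixed rank; Kronecker-core decomposition; spurious local minimum

## 1. Introduction

The covariance matrix of a $p_1\times p_2$ random matrix can be split into a separable component $K$ and a core, which is a positive semidefinite matrix with the same partial traces as $I_p$ [8]. Sung [13] showed that the canonically indecomposable cores of rank $r$ form a smooth manifold $\mathcal C^+_{p_1,p_2,r}$, and computed Riemannian gradients and Hessians on the manifold of their factors. These are used to fit the partial-isotropy core model by minimizing

$$\ell(K,\lambda,C)=\operatorname{tr}(S\Sigma^{-1})+\log|\Sigma|,\qquad \Sigma=K^{1/2}\big((1-\lambda)C+\lambda I_p\big)K^{1/2,\top},\tag{1}$$

over separable $K$, $\lambda\in(0,1)$ and $C\in\mathcal C^+_{p_1,p_2,r}$. Here $S$ is the sample covariance matrix. The resulting estimator, PICSE, is defined as a global minimizer but computed by local steps.

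There is reason to hope for a global guarantee. The negative log-likelihood of the separable model is geodesically convex [17], and the unconstrained partial-isotropy likelihood has no non-global local maxima [15]. This article determines how far such a guarantee can go for cores.

The basic case is a linear objective $C\mapsto\operatorname{tr}(MC)$. The derivative of (1) in $\lambda$ at $\lambda=1$ has this form up to a constant, so a linear objective selects the steepest departure from separability. Over all cores, the problem is a semidefinite program (SDP) with

$$m=\tbinom{p_1+1}{2}+\tbinom{p_2+1}{2}-1$$

constraints. It is the real version of quantum optimal transport [4] with maximally mixed marginals. Writing $C=AA^\top$ with $A\in\mathbb R^{p\times r}$ gives its Burer–Monteiro factorization [3].

An optimal core of rank at most $\sqrt{2m}\le p_1+p_2$ always exists [1, 12]. Under a smoothness assumption, Boumal, Voroninski and Bandeira [2] proved that such a rank makes second-order critical points optimal for *almost every* cost. Waldspurger and Waters [16] showed that this is essentially tight. For *every* cost, [2, Theorem 3.4] gives a sufficient condition in terms of the dimensions of faces, which must be bounded separately for each SDP. For the $p\times p$ Max-Cut SDP it yields $r>p/2$, and O'Carroll, Srinivas and Vijayaraghavan [11] constructed matching counterexamples.

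These two works, [2] and [11], are the closest to ours. The face bounds in [2, Section 5] for Max-Cut and Orthogonal-Cut concern constraints on disjoint diagonal blocks, whereas the two partial traces of a core overlap. Extreme points and faces of related sets of quantum channels are studied in [9, 10]. To our knowledge, neither side of the threshold was known for cores.

We make three contributions. Put $\gamma=p_2/p_1\ge1$ and

$$r_\star=\frac{p\,(p_1^2+p_2^2)}{(p_1+p_2)^2}.$$

First, for $r\ge r_\star+4p_1$, every second-order critical point of a linear objective is optimal among all cores (Theorem 3.4). The key step shows that at least $(\gamma+\gamma^{-1})r/2-O(p_2)$ of the $m$ constraints remain independent on the range of any rank-$r$ core (Theorem 3.3).

Second, for $p_1\ge11$ we construct non-global local minimizers at every rank from $\lceil\gamma\rceil+3$ to $(1-6/p_1)^2r_\star$, which is at least $r_\star-12p_2$ (Theorem 4.4). They are smooth points, so removing the decomposable cores does not help. As $p_1\to\infty$, the threshold is therefore the fraction $(1+\gamma^2)/(1+\gamma)^2$ of full rank. This fraction is $1/2$ for square data and tends to $1$ for elongated data.

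Third, the likelihood behaves worse than any linear objective. For $p_1\ge11$ and $\lceil\gamma\rceil+3\le r\le p-2$, the function (1) has a non-global local minimizer, jointly in all parameters, for an open set of $S$. For $r=p-1$ it has none (Theorem 5.1).

### 1.1. Organization

Section 2 collects facts about cores and critical points. Sections 3 and 4 prove the two sides of the threshold for linear objectives. Section 5 treats the likelihood, and Section 6 discusses the scope of the results. The lemmas are proved in Appendix A.

### 1.2. Notations

Throughout, $2\le p_1\le p_2$.

- $\mathcal S_q$ and $\mathcal S_q^{++}$ are the symmetric and the positive definite $q\times q$ matrices. Eigenvalues $\lambda_i(\cdot)$ are listed in decreasing order.
- $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, $\operatorname{sym}(N)=(N+N^\top)/2$, and $x_+=\max(x,0)$.
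- We identify $\mathbb R^{p_1\times p_2}$ with $\mathbb R^p$ by vectorization and write $[X]=\operatorname{vec}(X)\operatorname{vec}(X)^\top$. The matrix units are $E_{ij}=e_ie_j^\top$.
- $P_F$ is the orthogonal projection onto a subspace $F$.
- $\mathcal C_r^+$ abbreviates $\mathcal C^+_{p_1,p_2,r}$. A local minimizer is *spurious* if it is not a global minimizer on the same domain.

## 2. Preliminaries

### 2.1. Cores and Kronecker sums

A matrix $C=\sum_l[A_l]$ is a *core* if

$$\sum_l A_lA_l^\top=p_2I_{p_1},\qquad \sum_l A_l^\top A_l=p_1I_{p_2}.\tag{2}$$

Let $\mathcal Z\subset\mathcal S_p$ be the $m$-dimensional space of Kronecker sums, that is, of the maps $X\mapsto UX+XV$ with $U\in\mathcal S_{p_1}$ and $V\in\mathcal S_{p_2}$. Then (2) says that $C-I_p\perp\mathcal Z$.

As in [13], a core is *canonically decomposable* if some invertible $P,Q$ bring all $PA_lQ^{-1}$ to a common nontrivial block-diagonal form. The manifold $\mathcal C_r^+$ consists of the indecomposable cores of rank $r$.

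For subspaces $\mathcal E\subset\mathbb R^{p_1\times p_2}$ and $F\subset\mathbb R^{p_1}$, define

$$\mathcal Z_{\mathcal E}=\{Z\in\mathcal Z:P_{\mathcal E}ZP_{\mathcal E}=0\},\qquad w(\mathcal E)=m-\dim\mathcal Z_{\mathcal E},$$

$$\mathcal E(F)=\{X\in\mathcal E:P_FX=X\},\qquad \Gamma(F)=\operatorname{span}\{X^\top u:X\in\mathcal E,\ u\in F\}.$$

Thus $w(\mathcal E)$ counts the constraints that remain independent on $\mathcal E$. A rank-$r$ core with range $\mathcal E$ lies in the relative interior of a face of dimension $\binom{r+1}2-w(\mathcal E)$.

Part (a) of the next lemma is the operator form of Hall's condition [6]. Part (b) is essentially the regularity criterion of [13, Section 4].

**Lemma 2.1.** *Let $C$ be a core with range $\mathcal E$.*

*(a) Every subspace $F\subset\mathbb R^{p_1}$ satisfies $\dim\Gamma(F)\ge\gamma\dim F$.*

*(b) $C$ is indecomposable if and only if no nonzero $Z\in\mathcal Z$ satisfies $ZC=0$.*

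### 2.2. Second-order critical points

Let $M\in\mathcal S_p$, and let $A\in\mathbb R^{p\times r}$ be such that $AA^\top$ is a core. We call $A$ *second-order critical* for $M$ if there is $Z\in\mathcal Z$ with

$$(M-Z)A=0,\qquad \langle B,(M-Z)B\rangle\ge0\quad\text{for all }B\in\mathbb R^{p\times r}\text{ with }B\perp\mathcal ZA.\tag{3}$$

If $AA^\top$ is indecomposable, the constraint gradients are independent by Lemma 2.1(b). In that case (3) says that $\operatorname{tr}(MAA^\top)$ has zero Riemannian gradient and positive semidefinite Riemannian Hessian, and it holds at every local minimizer [2, Section 2.1]. The definition also allows rank-deficient and decomposable points.

## 3. Global optimality above $r_\star$

In this section we bound $w(\mathcal E)$ from below. The first lemma turns a rank into a trace, and shows that the row and column constraints contribute almost additively. It contains a free weight $G$, which we later make degenerate.

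**Lemma 3.1.** *Let $X_1,\dots,X_r\in\mathbb R^{p_1\times p_2}$ be orthonormal, with $R=\sum_aX_aX_a^\top$ and $L=\sum_aX_a^\top X_a$ invertible. For $G\in\mathcal S_{p_1}^{++}$ put*

$$\Lambda=\sum_aX_a^\top G^2X_a,\qquad Q=\sum_aGX_a\Lambda^{-1}X_a^\top G.$$

*Let $\mathcal W\subset\mathcal S_r$ consist of the matrices $(\langle X_b,UX_a+GX_aV\rangle)_{b,a}$ with $U,V$ symmetric. Then, with $\phi(\rho)=(\rho-1)_+/\rho^2$,*

$$2\dim\mathcal W\ \ge\ \operatorname{tr}(RQ)+\operatorname{tr}\Big(L\sum_aX_a^\top\phi(R)X_a\Big)-p_1-3p_2.\tag{4}$$

The second lemma is a scaling result of a standard type [5, 6].

**Lemma 3.2.** *Let $\mathcal F\subset\mathbb R^{q\times p_2}$ have dimension $\rho q>0$. Suppose $\dim\mathcal F(F)<\rho\dim F$ for every nonzero proper subspace $F\subset\mathbb R^q$. Then there is $h\in\mathcal S_q^{++}$ such that an orthonormal basis $(X_a)$ of $h\mathcal F$ satisfies $\sum_aX_aX_a^\top=\rho I_q$.*

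The range of a core need not satisfy this hypothesis. We therefore cut it into layers that do, following the idea of the Harder–Narasimhan filtration [7].

**Theorem 3.3.** *If $\mathcal E$ is the range of a core of rank $r$, then*

$$2w(\mathcal E)\ge(\gamma+\gamma^{-1})\,r-2p_1-3p_2.$$

**Proof.** *Step 1: layers.* Put $F_0=0$. Given $F_{c-1}\ne\mathbb R^{p_1}$, choose $F_c$ of least dimension among the subspaces $F\supsetneq F_{c-1}$ that maximize

$$\frac{\dim\mathcal E(F)-\dim\mathcal E(F_{c-1})}{\dim F-\dim F_{c-1}},$$

and call the maximum $\rho_c$. The process ends with $F_s=\mathbb R^{p_1}$. Maximality gives $\rho_1\ge\dots\ge\rho_s$. Also $\rho_s>0$, because (2) implies $\mathcal E(F_{s-1})\neq\mathcal E$.

Let $\Pi_c=P_{F_c}-P_{F_{c-1}}$. By the choice of $F_c$, the space $\Pi_c\mathcal E(F_c)$ satisfies the hypothesis of Lemma 3.2 on the range of $\Pi_c$, with $\rho=\rho_c$. We obtain $h_c$, positive definite on that range and zero on its orthogonal complement, and matrices $Y_a\in\mathcal E(F_c)$ indexed by a set $\mathcal I_c$, such that the $\bar X_a=h_cY_a$ are orthonormal and

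$$\sum_{a\in\mathcal I_c}\bar X_a\bar X_a^\top=\rho_c\Pi_c.$$

Taken over all $c$, the $Y_a$ form a basis of $\mathcal E$ and the $\bar X_a$ are orthonormal.

For $0<t<\rho_1$, let $F(t)=F_c$ for the largest $c$ with $\rho_c>t$. Put $\alpha(t)=\dim F(t)$ and $\beta(t)=\dim\Gamma(F(t))$. All integrals below are over $(0,\rho_1)$. We have

$$\int\alpha=r,\qquad \beta\ge\gamma\alpha,\qquad \sum_c\rho_c\Pi_c=\int P_{F(t)}\,dt.\tag{5}$$

*Step 2: rescaling.* Let $n_c=3^{s-c}$ and $h=\sum_c\varepsilon^{n_c}h_c$, where $\varepsilon\downarrow0$. For $a\in\mathcal I_c$,

$$\tilde X_a:=\varepsilon^{-n_c}hY_a\longrightarrow\bar X_a.$$

So the Gram matrix of the $\tilde X_a$ tends to $I_r$. Applying its inverse square root gives an orthonormal basis $X_a\to\bar X_a$ of $h\mathcal E$. For small $\varepsilon$ and all $H\succeq0$,

$$\tfrac12\sum_a\tilde X_a^\top H\tilde X_a\preceq\sum_aX_a^\top HX_a\preceq2\sum_a\tilde X_a^\top H\tilde X_a.\tag{6}$$

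Apply Lemma 3.1 with $G=h^{-2}$. Since

$$\langle hY',\,UhY+GhYV\rangle=\langle Y',\,hUh\,Y+YV\rangle,$$

we have $\dim\mathcal W=w(\mathcal E)$ for every $\varepsilon$. It remains to estimate the two traces in (4).

*Step 3: the first trace.* Fix $c<s$ and split $\Lambda=\Lambda'+\Lambda''$, where $\Lambda'=\sum_aX_a^\top GP_{F_c}GX_a$. For $a\in\mathcal I_d$ we have $G\tilde X_a=\varepsilon^{-n_d}h^{-1}Y_a$. The matrix $\sum_aY_a^\top P_{F_c}Y_a$ has range $\Gamma(F_c)$, and $(I-P_{F_c})Y_a=0$ when $d\le c$. Hence (6) gives, for some $\kappa>0$ independent of $\varepsilon$,

$$\Lambda'\succeq\kappa\,\varepsilon^{-2n_c}P_{\Gamma(F_c)},\qquad \|\Lambda''\|=O(\varepsilon^{-4n_{c+1}}).$$

Because $2n_c=6n_{c+1}$,

$$\operatorname{tr}(P_{F_c}Q)=\operatorname{tr}(\Lambda'\Lambda^{-1})\ge\operatorname{tr}\big(\Lambda'(\Lambda'+\|\Lambda''\|I)^{-1}\big)\ge\dim\Gamma(F_c)-o(1).$$

For $c=s$ the same bound holds since $\operatorname{tr}Q=p_2$. As $Q$ is bounded and $R\to\sum_c\rho_c\Pi_c$, (5) yields

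$$\liminf_{\varepsilon\downarrow0}\operatorname{tr}(RQ)\ge\int\beta.$$

*Step 4: the second trace.* Put $L_c=\rho_c^{-1}\sum_{a\in\mathcal I_c}\bar X_a^\top\bar X_a$. The second trace converges to

$$\sum_{c,d}\rho_c(1-\rho_d^{-1})_+\operatorname{tr}(L_cL_d)\ \ge\ \sum_{c,d}\big(\min(\rho_c,\rho_d)-1\big)_+\operatorname{tr}(L_cL_d)=\int\mathbf 1_{\{t>1\}}\Big\|\sum_{c:\rho_c>t}L_c\Big\|^2dt.$$

The matrix inside the norm has trace $\alpha(t)$, and its range lies in $\Gamma(F(t))$. Its squared norm is therefore at least $\alpha^2/\beta$. Since $\alpha^2/\beta\le p_1$, the limit is at least $\int\alpha^2/\beta-p_1$.

Combining the two estimates,

$$2w(\mathcal E)\ge\int\Big(\beta+\frac{\alpha^2}{\beta}\Big)-2p_1-3p_2.$$

The integrand increases in $\beta$ for $\beta\ge\alpha$. By (5) it is at least $(\gamma+\gamma^{-1})\alpha$, and $\int\alpha=r$. ∎

**Remark 1.** The coefficient $\gamma+\gamma^{-1}$ is best possible. If $k$ divides $p_1$ and $p_2$, the block-diagonal matrices with $k$ blocks of equal size form the range of a core. For this space, $r=p/k$ and $2w=(\gamma+\gamma^{-1})r+p_1+p_2-2k$.

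The passage from face dimensions to optimality is due to [2, Proposition 3.1 and Theorem 3.4]. We include a direct argument, since the standing regularity assumption of [2] fails at decomposable cores.

**Theorem 3.4.** *Suppose $r\ge r_\star+4p_1$. If $A\in\mathbb R^{p\times r}$ is second-order critical for $M\in\mathcal S_p$, then $AA^\top$ minimizes $\operatorname{tr}(MC)$ over all cores $C$.*

**Proof.** Let $\mathcal E$ be the range of $A$, and take $Z$ from (3). It suffices to show $M-Z\succeq0$, since then every core $C$ satisfies $\operatorname{tr}(MC)\ge\operatorname{tr}Z=\operatorname{tr}(MAA^\top)$.

Suppose $z^\top(M-Z)z<0$ for some $z\in\mathbb R^p$. We claim that some nonzero $v\in\mathbb R^r$ satisfies $z^\top Z'Av=0$ for all $Z'\in\mathcal Z_{\mathcal E}$. If $\operatorname{rank}A<r$, take $v$ with $Av=0$. Otherwise, since $2+\gamma+\gamma^{-1}=(p_1+p_2)^2/p$, Theorem 3.3 gives

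$$2r+2w(\mathcal E)\ge p_1^2+p_2^2+4(p_1+p_2)-2p_1-3p_2>2m.$$

Thus $\dim\mathcal Z_{\mathcal E}<r$, and $v$ exists.

The functional $Z'\mapsto z^\top Z'Av$ on $\mathcal Z$ vanishes on the kernel of $Z'\mapsto A^\top Z'A$. So it equals $\operatorname{tr}(NA^\top Z'A)$ for some $N\in\mathcal S_r$. Then $B=zv^\top-AN$ is orthogonal to $\mathcal ZA$, and

$$\langle B,(M-Z)B\rangle=\|v\|^2\,z^\top(M-Z)z<0.$$

This contradicts (3). ∎

## 4. Spurious local minimizers below $r_\star$

### 4.1. A criterion

We say that a nonzero $z\perp\mathcal E$ is *blocked by* $\mathcal E$ if

$$\{P_{\mathcal E}Zz:Z\in\mathcal Z_{\mathcal E}\}=\mathcal E.$$

It is then also blocked by every subspace of $\mathcal E$. Blocking prevents the range of a core from tilting toward $z$ unless it also tilts in other directions, and the cost can penalize those directions. The Max-Cut examples of [11] exploit a similar effect.

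**Lemma 4.1.** *Let $C\in\mathcal C_r^+$ have range $\mathcal E$, and let $z$ be blocked by $\mathcal E$. Suppose the range of some $C'\in\mathcal C_r^+$ lies in $\mathcal E+\mathbb Rz$ but not in $\mathcal E$. Then, for large $\mu$, $C$ is a spurious local minimizer on $\mathcal C_r^+$ of the linear objective with*

$$M=\mu P_{(\mathcal E+\mathbb Rz)^\perp}-[z].$$

For a set $\Omega$ of matrix positions, let $\mathcal E_\Omega$ be the space of matrices supported on $\Omega$. If columns $j\ne j'$ have no common row in $\Omega$, then $\mathcal Z_{\mathcal E_\Omega}$ contains the map

$$X\mapsto X(e_je_{j'}^\top+e_{j'}e_j^\top).\tag{7}$$

Likewise, if rows $i\ne i'$ have no common column in $\Omega$, it contains

$$X\mapsto(e_ie_{i'}^\top+e_{i'}e_i^\top)X.\tag{8}$$

### 4.2. Sparse cores

For the rest of this section, $p_1\ge11$ and row indices are read modulo $p_1$. On the circle $\mathbb R/p_2\mathbb Z$, represent row $i$ by the arc $[\gamma(i-1),\gamma i]$. Represent column $j$ by the arc $[j-1+\delta,j+\delta]$, where $\delta=1/(2p_1)$.

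Let $\Omega_0$ be the set of positions $(i,j)$ whose arcs overlap. All endpoints are distinct, so $|\Omega_0|=p_1+p_2$. As a bipartite graph on the rows and columns, $\Omega_0$ is connected and has maximum degree at most $\lceil\gamma\rceil+1$.

For $1\le i\le p_1$ put

$$c(i)=\lceil\gamma(i-1)\rceil+1.$$

This map is strictly increasing. Column $c(i)$ starts inside row $i$ and meets no rows other than $i$ and $i+1$.

Call a matrix *monomial* if it has at most one nonzero entry in each row and each column, so that its support is a matching.

**Lemma 4.2.** *Partition $\Omega_0$ into nonempty matchings $\nu_1,\dots,\nu_k$, one of which is a single position. Let $Y_1,\dots,Y_d$ be monomial. For all sufficiently small $t_1,\dots,t_d\ge0$, there are matrices $X_l$ with support exactly $\nu_l$ such that*

$$\sum_{l=1}^k[X_l]+\sum_{l=1}^dt_l[Y_l]$$

*is an indecomposable core. The $X_l$ can be chosen as continuous functions of the pair $(\sum_lt_lY_lY_l^\top,\ \sum_lt_lY_l^\top Y_l)$.*

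Define

$$y_1=p_1^{-1/2}\sum_iE_{i,c(i+1)},\qquad y_2=p_1^{-1/2}\sum_iE_{i,c(i+4)}.$$

These monomial matrices have unit norm, and their supports are disjoint from each other and from $\Omega_0$. They satisfy

$$y_1y_1^\top=y_2y_2^\top,\qquad y_1^\top y_1=y_2^\top y_2,\qquad y_1y_2^\top+y_2y_1^\top\ne0.\tag{9}$$

**Lemma 4.3.** *Let $\lceil\gamma\rceil+3\le r\le p-2$. There are $C_0\succeq0$ of rank $r-1$, with range orthogonal to $y_1$ and $y_2$, and $t\in(0,\lambda_{r-1}(C_0))$ such that*

$$C_1=C_0+t[y_1]\in\mathcal C_r^+,\qquad C_2=C_0+t[y_2]\in\mathcal C_r^+.$$

*If $r\le p_1+p_2$, the range of $C_0$ lies in $\mathcal E_{\Omega_0}$.*

### 4.3. Proof of the lower bound

**Theorem 4.4.** *Suppose $p_1\ge11$ and $\lceil\gamma\rceil+3\le r\le(1-6/p_1)^2r_\star$. Then, for some $M\in\mathcal S_p$, the function $C\mapsto\operatorname{tr}(MC)$ has a spurious local minimizer on $\mathcal C_r^+$.*

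**Proof.** *Case 1: $r\le p_1+p_2$.* Let $\Omega_1$ be the union of $\Omega_0$ and the support of $y_1$. In $\Omega_1$, every column is supported on at most three consecutive rows, and column $c(k)$ is supported within $\{k-1,k,k+1\}$.

Fix $(i,j)\in\Omega_1$ and put $j'=c(i+4)$. The rows of column $j$ lie in $\{i-2,\dots,i+2\}$, and those of column $j'$ lie in $\{i+3,i+4,i+5\}$. So (7) applies. It sends $\sqrt{p_1}\,y_2$ to $E_{ij}+E_{i'j'}$ if $j=c(i'+4)$ for some $i'$, and to $E_{ij}$ otherwise.

In the former case $i-i'\in\{3,4,5\}$ modulo $p_1$. Having $(i',j')\in\Omega_1$ would also require $i'-i\in\{3,4,5\}$, which is impossible for $p_1\ge11$. In both cases the projection onto $\mathcal E_{\Omega_1}$ is therefore $E_{ij}$.

Hence $y_2$ is blocked by $\mathcal E_{\Omega_1}$, and so by the range of the core $C_1$ of Lemma 4.3. Lemma 4.1 applies with $C=C_1$ and $C'=C_2$.

*Case 2: $r>p_1+p_2$.* We build a large pattern $\Omega\supset\Omega_0$ from a five-cycle. Let $n=p_1-6$, let $\iota\in\{0,1\}$ have the parity of $n$, and put $\theta=1/(1+\gamma)$. Let $a$ be the least positive integer with $\gamma(a+\iota)\ge n-a$, and set $b=n-a$. Both $(n-\iota)/2$ and $\lceil\theta n\rceil$ satisfy this inequality. Therefore

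$$b\ge a+\iota,\qquad b\ge2,\qquad a\le\theta n+1.$$

Split the rows, in order, into runs $I_1,I_3,I_5,I_2,I_4$ of lengths $a,2,2,b,2$. Split the columns, in order, into runs $J_2,J_4,J_1,J_3,J_5$ that begin at

$$c(1),\quad c(a+\iota+1),\quad c(a+\iota+3),\quad c(p_1-3),\quad c(p_1-1).$$

On the circle, these five runs begin inside $I_1,I_3,I_5,I_2,I_4$, respectively. With subscripts read modulo $5$, it follows that

$$\Omega_0\subset\Omega:=\bigcup_{k=1}^5(I_{k-1}\cup I_{k+1})\times J_k.$$

We first count the positions in $\Omega$. We have $|J_2|=\lceil\gamma(a+\iota)\rceil\ge\gamma a$ and $|J_1|+|J_3|>\gamma(b+2-\iota)-1\ge\gamma b$. Thus

$$|\Omega|\ge\gamma a(a+2)+\gamma b(b+2)=\gamma(a^2+b^2+2n).$$

The convex function $x^2+(n-x)^2$ has slope in $[-2n,0]$ at $x=\theta n$, and $a\le\theta n+1$. Consequently

$$|\Omega|\ge\gamma n^2\big(\theta^2+(1-\theta)^2\big)=(1-6/p_1)^2r_\star\ge r.$$

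Next we find a blocked direction. We have $|J_2|\ge b$, $|J_1|\ge b-\iota\ge a$, and $|J_3|,|J_4|,|J_5|\ge2$. So there is an injection $\pi$ from rows to columns with $\pi(I_k)\subset J_k$ for all $k$. Put

$$z=\sum_{i=1}^{p_1}i\,E_{i,\pi(i)}.$$

This matrix is monomial and orthogonal to $\mathcal E_\Omega$.

Let $(i,j)\in\Omega$, say $i\in I_k$ and $j\in J_l$ with $l=k\pm1$, and put $j'=\pi(i)\in J_k$. Adjacent vertices of a five-cycle have no common neighbor. Hence columns $j,j'$ have no common row, and (7) applies. If $j$ is not in the image of $\pi$, then (7) sends $z$ to $iE_{ij}$. If $j=\pi(i')$, then $i'\in I_l$, so (8) applies to rows $i,i'$ as well. The two maps send $z$ to

$$iE_{ij}+i'E_{i'j'}\qquad\text{and}\qquad i'E_{ij}+iE_{i'j'},$$

and the span of these contains $E_{ij}$ because $i\ne i'$. Hence $z$ is blocked by $\mathcal E_\Omega$.

Finally, choose $\Omega'$ with $\Omega_0\subsetneq\Omega'\subset\Omega$ and $|\Omega'|=r$. Apply Lemma 4.2 with the partition into single positions and with the matrices $E_{ij}$, $(i,j)\in\Omega'\setminus\Omega_0$, all with positive weights. This gives $C\in\mathcal C_r^+$ with range $\mathcal E_{\Omega'}$. Apply it again with one of these $E_{ij}$ replaced by $z$. This gives a core $C'$ as required in Lemma 4.1. ∎

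Any factor $A$ of such a minimizer is a spurious local minimizer on the factor manifold of [13]. In particular, it is second-order critical.

## 5. Spurious local maxima of the partial-isotropy core likelihood

We now return to (1), with $K$, $\lambda$ and $C$ all free. The square root of $K$ may be the symmetric one or the Cholesky factor. We use an approximation problem whose minimizers form a circle when the core constraint is dropped. The constraint leaves only two isolated points of that circle.

**Theorem 5.1.**

*(a) Suppose $p_1\ge11$ and $\lceil\gamma\rceil+3\le r\le p-2$. For all $S$ in a nonempty open subset of $\mathcal S_p^{++}$, the function $\ell$ has a spurious local minimizer.*

*(b) If $r=p-1$, then $\ell$ has no spurious local minimizer for any $S\succeq0$.*

**Proof.** (a) Take $C_0,C_1,C_2,t$ from Lemma 4.3. Let $P$ project onto the orthogonal complement of the span of $y_1$, $y_2$ and the range of $C_0$. Its rank is $p-r-1\ge1$. For $s>0$ and $C\in\mathcal C_r^+$, define

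$$T=C_0+t[y_1]+t[y_2]-\frac{t}{p-r-1}P,\qquad f(s,C)=\|sC+(1-s)I_p-T\|^2.$$

For symmetric $X$ we have $\|X-T\|^2\ge\sum_i(\lambda_i(X)-\lambda_i(T))^2$. Equality holds exactly when $X$ and $T$ share an orthonormal eigenbasis that puts both spectra in decreasing order [14]. Since $\sum_{i>r}\lambda_i(T)=0$,

$$f(s,C)\ge\sum_{i>r}(1-s-\lambda_i(T))^2\ge\sum_{i>r}\lambda_i(T)^2.$$

Equality throughout holds exactly when $s=1$ and $C=C_0+t[\cos\vartheta\,y_1+\sin\vartheta\,y_2]$ for some $\vartheta$. By (9), this matrix is a core only if $\sin\vartheta\cos\vartheta=0$. So $f$ has exactly two global minimizers, $(1,C_1)$ and $(1,C_2)$.

We next break the tie. Replacing $T$ by $T+\xi[y_2]$ changes $f$, up to a constant, into

$$f_\xi=f-2\xi g,\qquad g(s,C)=s\big(\langle C,[y_2]\rangle-1\big).$$

Here $g(1,C_1)=-1$ and $g(1,C_2)=t-1$. Choose a compact neighborhood $\mathcal N$ of $(1,C_1)$ on which $g<t-1$. For small $\xi>0$,

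$$\min_{\partial\mathcal N}f_\xi>\min_{\mathcal N}f_\xi>f_\xi(1,C_2).\tag{10}$$

It remains to transfer (10) to the likelihood. Let $T'$ be the orthogonal projection of $T+\xi[y_2]-I_p$ onto $\mathcal Z^\perp$. Since $C-I_p\in\mathcal Z^\perp$, the function $\|s(C-I_p)-T'\|^2$ differs from $f_\xi$ by a constant. For small $\eta>0$, take $S=I_p+\eta T'$ and use the coordinates

$$K=\exp(\eta Z),\quad Z\in\mathcal Z,\qquad \lambda=1-\eta s.$$

The exponential maps $\mathcal Z$ diffeomorphically onto the separable covariance matrices. Uniformly on compact sets of $(Z,s,C)$,

$$\Sigma=I_p+\eta\big(Z+s(C-I_p)\big)+O(\eta^2),\qquad \ell-p-\log|S|=\tfrac12\|\Sigma-S\|^2+O(\eta^3).$$

Therefore, again uniformly on compact sets,

$$2\eta^{-2}\big(\ell-p-\log|S|\big)\longrightarrow\|Z\|^2+\|s(C-I_p)-T'\|^2.$$

Consider the compact set $\{\|Z\|\le1\}\times\mathcal N$. By (10), for small $\eta$ the minimum of $\ell$ on this set is strictly below its minimum on the boundary, and strictly above its value at $(Z,s,C)=(0,1,C_2)$. Both inequalities persist under small changes of $S$. Together they give a spurious local minimizer.

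(b) Let $\Sigma$ be the covariance matrix at a local minimizer. Its core has the simple smallest eigenvalue $\lambda$. The Kronecker-core decomposition is a homeomorphism [8, Proposition 5], and indecomposability is an open condition by Lemma 2.1(b). So every matrix near $\Sigma$ arises from nearby parameter values. Hence the unconstrained gradient $\Sigma^{-1}-\Sigma^{-1}S\Sigma^{-1}$ vanishes. This gives $\Sigma=S$, which is a global minimizer. ∎

With at least $p$ observations from any nondegenerate centered Gaussian distribution, $S$ has a positive density on $\mathcal S_p^{++}$. The event in (a) then has positive probability.

## 6. Concluding remarks

For $p_1\ge11$, Theorems 3.4 and 4.4 locate the worst-case rank threshold for linear objectives within $O(p_1+p_2)$ of $r_\star$. An optimal core of rank at most $p_1+p_2$ always exists, yet asymptotically at least half of the full rank is needed before second-order conditions certify optimality for every cost.

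Sung [13] asks for Riemannian metrics with good properties on $\mathcal C_r^+$. Local minimizers do not depend on the metric. So, in the range of Theorem 5.1(a), no metric under which any two parameter values are joined by a geodesic can make (1) geodesically convex for all data.

Our examples are worst-case. Those for the likelihood have $S$ near $I_p$ and $\lambda$ near $1$, and we do not claim that the initialization of [13] leads to them. The constructions do not cover $p_1<11$, or the at most three ranks with $\gamma+\gamma^{-1}<r<\lceil\gamma\rceil+3$. At decomposable cores, Theorem 3.4 applies only to points satisfying (3). The lower-order term of the threshold remains open.

## A. Deferred proofs

### A.1. Proof of the result from Section 2

**Proof of Lemma 2.1.** (a) Write $C=\sum_l[A_l]$ and $\Gamma=\Gamma(F)$. By definition, $P_FA_l=P_FA_lP_\Gamma$. Hence (2) gives

$$p_2\dim F=\sum_l\|P_FA_lP_\Gamma\|^2\le\sum_l\|A_lP_\Gamma\|^2=p_1\dim\Gamma.$$

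Equality forces $P_FA_l=A_lP_\Gamma$ for all $l$.

(b) A block-diagonal form gives complementary nonzero subspaces $F,F'\subset\mathbb R^{p_1}$ with $\dim\Gamma(F)+\dim\Gamma(F')\le p_2$. Then equality holds in (a). So the nonzero Kronecker sum $X\mapsto P_FX-XP_{\Gamma(F)}$ annihilates $\mathcal E$.

Conversely, suppose $UA_l+A_lV=0$ for all $l$. Each $A_l$ maps eigenspaces of $-V$ into the eigenspaces of $U$ with the same eigenvalue, and $A_l^\top$ does the reverse. By (2), $U$ and $-V$ have the same set of eigenvalues. If the Kronecker sum is nonzero, this set has at least two elements, and the eigenspaces give a nontrivial block-diagonal form. ∎

### A.2. Proofs of the results from Section 3

**Proof of Lemma 3.1.** After an orthogonal change of row coordinates, $R=\operatorname{diag}(\rho_1,\dots,\rho_{p_1})$. For $f=(f_a)\in(\mathbb R^{p_1\times p_2})^r$, define

$$\mathcal Tf=\operatorname{sym}\big((\langle X_b,f_a\rangle)_{b,a}\big).$$

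The map $\mathcal T$ is a contraction. Let $\mathcal H$ be the space of tuples $(UX_a+GX_aV)_a$ with $U,V$ not necessarily symmetric. Applying $\mathcal T$ symmetrizes $U$ and $V$, so $\mathcal T\mathcal H\subset\mathcal W$.

Put $B_a=GX_a\Lambda^{-1/2}$. Then $\sum_aB_a^\top B_a=I_{p_2}$ and $\sum_aB_aB_a^\top=Q$. Each of the two families

$$u_{ii'}=\big(\rho_{i'}^{-1/2}e_ie_{i'}^\top X_a\big)_a,\qquad v_{jj'}=\big(B_ae_{j'}e_j^\top\big)_a$$

is orthonormal in $\mathcal H$. Let $\Pi$ project onto the span of the second family. The sum of the outer products of the vectors $v_{jj'}$ and $(I-\Pi)u_{ii'}$ is at most the identity. The same is then true of their images under $\mathcal T$, which lie in $\mathcal W$. Taking traces,

$$\dim\mathcal W\ge\sum_{j,j'}\|\mathcal Tv_{jj'}\|^2+\sum_{i,i'}\|\mathcal T(I-\Pi)u_{ii'}\|^2.\tag{11}$$

The overlap of the two families can be computed exactly. Since $\rho_{i'}^{1/2}\langle u_{ii'},v_{jj'}\rangle=\sum_a(X_a)_{i'j}(B_a)_{ij'}$ and the $X_a$ are orthonormal,

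$$\sum_{i,i'}\rho_{i'}\|\Pi u_{ii'}\|^2=\sum_a\|B_a\|^2=p_2.$$

For $\rho>0$ we have $\|x-y\|^2\ge(1-\rho^{-1})_+\|x\|^2-\rho\|y\|^2$. Applying this with $\rho=\rho_{i'}$ in (11) gives

$$\dim\mathcal W\ge\sum_{j,j'}\|\mathcal Tv_{jj'}\|^2+\sum_{i,i'}(1-\rho_{i'}^{-1})_+\|\mathcal Tu_{ii'}\|^2-p_2.\tag{12}$$

Now let $D_k$ and $N$ be matrices of the same size, with $\sum_kD_kD_k^\top=I_r$ and $\|N\|=1$. Then

$$2\sum_k\|\operatorname{sym}(D_kN^\top)\|^2=\sum_k\Big(\|D_kN^\top\|^2+\operatorname{tr}\big((N^\top D_k)^2\big)\Big)\ge\operatorname{tr}\Big(N^\top N\sum_kD_k^\top D_k\Big)-1,\tag{13}$$

because $\operatorname{tr}((N^\top D_k)^2)\ge-\|N^\top D_k\|^2$ and these squared norms sum to $1$.

First take $D_j$ with rows $(X_ae_j)^\top$ and $N$ with rows $(B_ae_{j'})^\top$, $a=1,\dots,r$. Then $\sum_jD_j^\top D_j=R$, and summing (13) over $j'$ gives

$$2\sum_{j,j'}\|\mathcal Tv_{jj'}\|^2\ge\operatorname{tr}(RQ)-p_2.$$

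Next take $D_i$ with rows $e_i^\top X_a$ and $N=\rho_{i'}^{-1/2}D_{i'}$. Then $\sum_iD_i^\top D_i=L$, and

$$2\sum_i\|\mathcal Tu_{ii'}\|^2\ge\rho_{i'}^{-1}\operatorname{tr}\Big(L\sum_aX_a^\top e_{i'}e_{i'}^\top X_a\Big)-1.$$

Substituting both bounds into (12) proves (4). ∎

**Proof of Lemma 3.2.** Fix a basis $(Y_a)$ of $\mathcal F$. For traceless $D\in\mathcal S_q$, put

$$\psi(D)=\log\det\big(\langle Y_a,e^DY_b\rangle\big)_{a,b}.$$

Let $D\ne0$, and choose orthonormal row coordinates in which $D=\operatorname{diag}(d_1\le\dots\le d_q)$. By the Cauchy–Binet formula,

$$e^{\psi(tD)}=\sum_J\Delta_J^2\exp\Big(t\sum_{(i,j)\in J}d_i\Big),$$

where $\Delta_J$ is the maximal minor of the basis at the set of positions $J$. In particular, $\psi(tD)$ is convex in $t$.

Let $k_i=\dim\mathcal F(\operatorname{span}(e_1,\dots,e_i))$, with $k_0=0$. Putting the basis in echelon form shows that some $J$ with $\Delta_J\neq0$ has exactly $k_i-k_{i-1}$ positions in row $i$. Its exponent is

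$$\sum_id_i(k_i-k_{i-1})=\sum_{i<q}(d_{i+1}-d_i)(\rho i-k_i)>0.$$

So $\psi(tD)\to\infty$ as $t\to\infty$. The set $\{\psi\le\psi(0)\}$ is closed, star-shaped about $0$ and contains no ray from $0$. It is therefore compact, and $\psi$ has a minimizer $D_0$.

Put $h=e^{D_0/2}$. For traceless $D$, the matrix $he^{tD}h$ is positive definite with determinant one. Differentiating the log-determinant of the Gram matrix along this curve gives $\operatorname{tr}(D\sum_aX_aX_a^\top)=0$ for an orthonormal basis $(X_a)$ of $h\mathcal F$. Hence $\sum_aX_aX_a^\top$ is scalar, and its trace is $\rho q$. ∎

### A.3. Proofs of the results from Section 4

**Proof of Lemma 4.1.** We may assume $\|z\|=1$, and we regard $z$ as a vector. Clearly $\operatorname{tr}(MC)=0>\operatorname{tr}(MC')$, so it remains to prove local minimality. With respect to $\mathcal E\oplus\mathcal E^\perp$, a rank-$r$ core near $C$ has the form

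$$D=\begin{pmatrix}N&B^\top\\ B&BN^{-1}B^\top\end{pmatrix},$$

where $B$ is small, $N\succ0$, and both $N$ and $N^{-1}$ are uniformly bounded. Write $B=zx^\top+B'$ with $x=B^\top z\in\mathcal E$.

Since $z$ is blocked, there is $Z\in\mathcal Z_{\mathcal E}$ with $P_{\mathcal E}Zz=x$ and $\|Z\|=O(\|x\|)$. Both $C$ and $D$ are cores, so

$$0=\operatorname{tr}(ZC)=\operatorname{tr}(ZD)=2\|x\|^2+2\langle Z_{21},B'\rangle+\operatorname{tr}(Z_{22}BN^{-1}B^\top).$$

Thus $\|x\|\le\kappa(\|B'\|+\|B\|^2)$, with $\kappa$ independent of $D$. Once $\kappa\|B\|\le1/2$, the bound $\|B\|\le\|x\|+\|B'\|$ gives $\|x\|\le(2\kappa+1)\|B'\|$. For large $\mu$ it follows that

$$\operatorname{tr}(MD)=\mu\operatorname{tr}(B'N^{-1}B'^\top)-x^\top N^{-1}x\ge0$$

throughout a neighborhood of $C$. ∎

**Proof of Lemma 4.2.** Give each $(i,j)\in\Omega_0$ a weight equal to $p_1$ times the length of the overlap of its two arcs. These weights are positive, with row sums $p_2$ and column sums $p_1$. Since $\Omega_0$ is connected, the linear map from real weights on $\Omega_0$ to their row and column sums is onto the pairs with equal totals. Fix a linear right inverse.

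The matrices $\sum_lt_lY_lY_l^\top$ and $\sum_lt_lY_l^\top Y_l$ are diagonal and have equal traces. Use the right inverse to lower the row and column sums by their diagonals. For small $t_l$ the new weights $\omega_{ij}$ remain positive. Then $X_l=\sum_{(i,j)\in\nu_l}\omega_{ij}^{1/2}E_{ij}$ gives a core.

For indecomposability, suppose $UX_l+X_lV=0$ for all $l$. The single position $(i,j)$ gives $Ue_i=\sigma e_i$ and $Ve_j=-\sigma e_j$ for some $\sigma$. If $(i',j')\in\nu_l$, then $X_le_{j'}$ and $X_l^\top e_{i'}$ are nonzero multiples of $e_{i'}$ and $e_{j'}$. Hence $Ue_{i'}=\sigma e_{i'}$ if and only if $Ve_{j'}=-\sigma e_{j'}$. By connectivity, $U=\sigma I$ and $V=-\sigma I$. The Kronecker sum is zero, and Lemma 2.1(b) applies. ∎

**Proof of Lemma 4.3.** By Kőnig's theorem, the edges of a bipartite graph of maximum degree $d$ can be partitioned into $d$ matchings. So $\Omega_0$ splits into at most $\lceil\gamma\rceil+1$ matchings. Detaching positions one at a time gives a partition as in Lemma 4.2 with any number of classes from $\lceil\gamma\rceil+2$ to $p_1+p_2$.

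If $r-1\le p_1+p_2$, use $r-1$ classes. Otherwise use $p_1+p_2$ classes and add, with fixed small positive weights, $r-1-p_1-p_2$ independent monomial matrices orthogonal to $\mathcal E_{\Omega_0}$, $y_1$ and $y_2$. There are enough of these, because this orthogonal complement has a monomial basis: it is spanned by matrix units and by matrices supported on the support of $y_1$ or on that of $y_2$.

Apply Lemma 4.2 with the further term $t[y_1]$, and let $C_0$ be the sum of all the other terms. By (9), the term $t[y_2]$ leads to the same $C_0$. As $t\downarrow0$, $C_0$ converges to a matrix of rank $r-1$. Hence $t<\lambda_{r-1}(C_0)$ for small $t$. ∎
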